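\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\title{Information Spread in Logarithmic Time\\ by Synchronous Finite-State Agents with Passive Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the self-stabilizing bit-dissemination problem, $n$ agents start from arbitrary states and must all settle on the opinion of a single source, which they cannot recognize. Communication is passive: an agent sees the current opinions of uniformly sampled agents, and nothing else. D'Archivio and Vacus (DISC 2024) proved that memory-less agents with a constant sample size need an almost-linear number of rounds, and proposed extending this bound to constant memory. We show that no such extension exists. There is one randomized finite automaton, independent of~$n$, that observes a single opinion per synchronous round and solves the problem in $O(\log n)$ rounds with high probability. Time, memory and sample size are thus simultaneously optimal up to constant factors. Earlier fast passive protocols take a number of samples that grows with~$n$. We also show that synchrony cannot be dropped. When agents are activated one at a time at random, every finite automaton that is independent of~$n$ needs $n^{1/2-\nu}$ parallel rounds from some initial configuration, for every fixed $\nu>0$.
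\end{abstract}

\section{Introduction}

Members of a biological group often learn from each other without sending signals, by watching what the others do. The \emph{bit-dissemination} problem~\cite{BKN} with \emph{passive communication}~\cite{KV} asks how quickly the knowledge of one individual can spread in this way. The difficulty is that a small dissenting minority is ambiguous. It may be the last remnant of a wrong opinion, which should be eliminated, or the first sign of the correct one, which should be amplified. Agents have no spare signal with which to tell these cases apart, since the only bit that they display must eventually be constant.

\paragraph*{Informal description of the problem.}
Each of $n$ agents displays a binary opinion. One of them, the \emph{source}, always displays the correct one. When another agent is activated, it looks at the opinions of $\ell$ random agents and changes its state. In the \emph{parallel} setting, every agent is activated in every round. In the \emph{sequential} setting, one random agent is activated at a time, and $n$ activations count as one parallel round. An adversary chooses the correct opinion and all initial states, including any counters. The goal is that everybody displays the correct opinion from some time on.

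\paragraph*{Previous works.}
Korman and Vacus~\cite{KV} gave the first fast solution. It converges in $O(\log^{5/2}n)$ rounds in the parallel setting, with $\Theta(\log n)$ samples per round and $O(\log\log n)$ bits of memory. Becchetti et al.~\cite{minority} showed that the memory-less minority dynamics converges in $O(\log^2 n)$ rounds with $\Theta(\sqrt{n\log n})$ samples. Giakkoupis, Los, Sauerwald and Ziccardi~\cite{GLSZ} recently lowered the sample size of this dynamics to a poly-logarithmic one, under an arithmetic condition relating it to~$n$.

On the negative side, memory-less agents need $\Omega(n)$ parallel rounds in expectation in the sequential setting~\cite{role}. D'Archivio and Vacus~\cite{DV} proved that with constant~$\ell$ they need an almost-linear number of rounds in the parallel setting too, even if they know~$n$. They point out that a sample size growing with~$n$ presupposes knowledge that real agents are unlikely to have, and they close by suggesting that their lower bound be generalized to constant memory. This raises the following question.
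\begin{center}
\textit{Can agents whose memory, sample size and rules are all independent of~$n$\\ spread information quickly under passive communication?}
\end{center}

\subsection{Problem Definition}

A \emph{finite-state protocol} consists of a finite set $\mathcal S$ of states, an opinion $o(x)\in\{0,1\}$ for each $x\in\mathcal S$, a sample size~$\ell$, and stochastic matrices $P_0,\dots,P_\ell$ on $\mathcal S$. None of these may depend on~$n$. The source displays $z\in\{0,1\}$ forever, and a non-source agent in state $x$ displays $o(x)$. Upon activation, a non-source agent draws $\ell$ agents independently and uniformly among all~$n$. If exactly $i$ of them display~$1$, it moves according to~$P_i$. Observations are noiseless. Agents have no identifiers and no access to the round number.

A configuration consists of $z$ and the states of the non-source agents. The \emph{convergence time} $\tau$ is the first time, in parallel rounds, from which all agents display $z$ forever. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. Logarithms are natural.

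\subsection{Our Results}

\begin{theorem}\label{thm:main}
There are a finite-state protocol with sample size $\ell=1$ and a constant $C$ such that, in the parallel setting, for every $n\ge2$, every initial configuration and every $\gamma\ge1$,
\[
\Pr\big[\tau>C\gamma\log n\big]\le n^{-\gamma}.
\]
\end{theorem}

The time bound is optimal. With one sample per round, the source influences at most $2^t$ agents in expectation during $t$ rounds, so $\Omega(\log n)$ rounds are needed even with unlimited memory and messages. Some memory is necessary by~\cite{DV}. The number of states and the constant $C$ that we obtain are large, and we do not try to reduce them.

The protocol uses the fact that agents tick at the same rate, although they need not agree on what time it is. Our second result, proved in Appendix~\ref{sec:sequential}, shows that it has no counterpart under random activations.

\begin{theorem}\label{thm:sequential}
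In the sequential setting, for every finite-state protocol and every $\nu>0$, there is a sequence of initial configurations from which $\tau\ge n^{1/2-\nu}$ w.h.p.
\end{theorem}

The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:prelim}--\ref{sec:main}. The protocol rests on three mechanisms.

First, each agent displays a four-bit word cyclically, so the rounds are divided into four \emph{channels} arranged in a ring. Every channel is pulled towards the value of its predecessor. If one channel becomes unanimously correct, the others follow. The rules are invariant under rotation of the ring, so clocks never have to be synchronized.

Second, the pull is arranged so that the population goes through the patterns $1100,0110,0011,1001$, coming closer to unanimity on each channel at every turn. Eventually the wrong opinion dies out on some channel. The correct opinion cannot die out, because of the source.

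Third, the population has to leave a wrong consensus. Each agent watches one channel, and raises an \emph{alarm} if it sees a rare opinion there: it then displays this opinion on all four channels. The source dissents on every channel, so it sets off a chain reaction, whichever channels are watched. In contrast, at the end of the oscillation all agents watch channels on which the wrong opinion is already extinct, so its last holders disappear unnoticed. This is how the two kinds of minority are told apart.

\subsection{Other Related Works}

The closest earlier result is that of Dudek and Kosowski~\cite{DK}. They give a population protocol with a constant number of states, independent of $n$, that broadcasts a bit from any configuration in $O(\log^2n)$ parallel rounds. Its agents see each other's internal states and recognize the source, so it is not passive. The idea of replacing counters by a growing oscillation, which ends when a species dies out, comes from their work. Potentials in logarithmic coordinates are a classical tool for such Lotka--Volterra systems~\cite{HS}.

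Boczkowski, Korman and Natale~\cite{BKN} solve the problem with $3$-bit messages, and Bastide, Giakkoupis and Saribekyan~\cite{BGS} with $1$-bit messages. Both spread several bits over consecutive rounds, as we do. However, their messages are distinct from the opinions, and their clocks have a size that depends on~$n$. Our way of leaving the balanced configuration follows the usual scheme for symmetry breaking in consensus dynamics, as in~\cite{Doerr}. For the minority dynamics without a source, see also~\cite{BGGR}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Protocol}

The protocol has three constant parameters: $\eta,\eps\in(0,1)$ and an even integer $k$. Let $w=4(k+2)$. An agent stores a counter modulo $w$, which it increments in every round, a \emph{word} $W\in\{0,1\}^{\mathbb Z_4}$, two \emph{pointers} $\pi_0,\pi_1\in\mathbb Z_4$, and the samples of the current \emph{window}, that is, of the current cycle of its counter. When the counter equals $j$ modulo~$4$, the agent displays $W_j$ and files its sample under index~$j$.

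At the end of a window there are $k+2$ samples under each index $j$. We denote the first two by $y_j,y_j'$ and call the others \emph{test samples}. The agent then runs Algorithm~\ref{alg}.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Executed at the end of every window}\label{alg}
\If(\tcp*[f]{the agent updates}){a fresh coin of bias $\eps$ comes up heads}{
  \For(\tcp*[f]{copy rule}){$j\in\mathbb Z_4$}{
    \lIf{$y_j=y'_j$}{$W_j\gets y_j$}
    \lElseIf{$y_{j-1}\ne y_{j+1}=y_{j+2}$}{$W_j\gets y_{j-1}$}
    \lElse{$W_j\gets y_{j-1}$ with probability $\frac{1+\eta}{2}$, and $1-y_{j-1}$ otherwise}
  }
  \For{$v\in\{0,1\}$}{
    \If{at most $k/2$ of the $4k$ test samples equal $v$, and one of these has index $\pi_v$}{
      $W\gets vvvv$ \tcp*{$v$-alarm}
    }
  }
}
\For{$v\in\{0,1\}$}{
  \lIf{some test sample with index $\pi_v$ equals $v$}{$\pi_v\gets\pi_v+1$}
}
discard all samples\;
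\end{algorithm}

\emph{Channel} $j$ is the set of rounds congruent to $j$ modulo~$4$. The indices of an agent differ from the channels by a fixed shift, and the rules are invariant under shifts. We therefore index all words, pointers and samples by channels. The rules are also symmetric in $0$ and $1$, so we assume that $z=1$ and give the source the word $1111$.

\subsection{Notation and Conventions}

\emph{Block} $t$ consists of the rounds $tw,\dots,(t+1)w-1$, and \emph{time} $t$ means the beginning of block~$t$. Each non-source agent ends exactly one window in each block. For $t\ge1$, this window lies within blocks $t-1$ and $t$.

Let $L=\log n$. Let $p_j$ be the fraction of agents with $W_j=1$, and put
\[
q_j=1-p_j,\qquad s_j=p_j-q_j,\qquad u_j=\log\frac{\max(np_j,1)}{\max(nq_j,1)}\in[-L,L].
\]
We write $\|\cdot\|$ for the maximum norm. The analysis uses one more constant, $\delta>0$. We say that
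\begin{itemize}
\item the configuration is \emph{shallow} if $\|u\|\le L/1000$;
\item the configuration is \emph{split} if $\max_j u_j\ge\delta L$ and $\min_j u_j\le-\delta L$;
\item $(j,j+2)$ is an \emph{opposed pair} if $u_j\ge L/20$ and $u_{j+2}\le-L/20$;
\item channel $j$ is \emph{clean} at time $t$ if $q_j=0$ at times $t-1$ and $t$.
\end{itemize}
If channel $j$ is clean at time $t$, then $q_j=0$ throughout block $t-1$, so no stored sample on this channel is~$0$. Hence a clean channel remains clean until a $0$-alarm occurs.

\paragraph*{Constants.} We choose $\eta$ small, then $\delta$ small, then $k$ large, then $\eps$ small, each in terms of the previous ones, and finally we take $n$ large. Let $\kappa=k\cdot0.98^k$. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only, while $O_*(\cdot)$ may depend on $\eta,\delta,k,\eps$. We follow the process for $O_*(L)$ blocks, a horizon chosen to exceed the sum of the time bounds below. These bounds do not depend on the horizon.

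\paragraph*{The good event.} Samples have no effect before the end of their window, so we reveal them only then, one agent after the other. Given everything revealed before, the samples of a window are independent, and each equals $1$ with probability the fraction of agents that displayed $1$ in its round. The \emph{compensator} of a sum of successively revealed variables is the sum of their conditional expectations. The following hold w.h.p.\ within the horizon.

\begin{description}
\item[(E1)] Consider any of the finitely many sequences of $[0,1]$-valued variables used below. Over every interval of rounds, its sum $N$ and its compensator $\mu$ satisfy $|N-\mu|\le\eps(\mu+L)$.
\item[(E2)] Whenever the $k$ test samples of a window on some channel each differ from $v$ with probability at most $3n^{-\delta}$, more than $k/2$ of them equal $v$.
\item[(E3)] Every interval of time during which $\|s\|\le r$ has length $O_*(L)$, where $r>0$ is an absolute constant.
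\end{description}
Property (E1) follows from Lemma~\ref{lem:concentration} in Appendix~\ref{sec:tools} and a union bound. A window violates (E2) on a given channel with probability at most $2^k(3n^{-\delta})^{k/2}\le n^{-2}$, provided that $k\ge6/\delta$. Property (E3) is Lemma~\ref{lem:center} in Appendix~\ref{sec:missing}.

Until the end of Section~\ref{sec:main} we assume (E1)--(E3) and consider times $t\ge2$. All arguments there are deterministic.

\subsection{Evolution over One Block}

Define
\[
G_j(p)=\eta s_{j-1}+(1-\eta)\big(p_{j-1}q_{j+1}q_{j+2}-q_{j-1}p_{j+1}p_{j+2}\big)\in[-1,1].
\]
If the samples have means $p$ and $y_j\neq y'_j$, the copy rule writes $W_j=1$ with probability $(1+G_j(p))/2$. Note that $G_j\ge\eta$ when $p_{j-1}=1$. By (E1), $p$ changes by $O(\eps)$ during a block. So if $y_j$ and $y'_j$ have means $x$ and $x'$, the copy rule writes $W_j=1$ with probability
\begin{equation}\label{eq:copy}
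\frac{x+x'}2+\frac{x(1-x')+x'(1-x)}2\,\big(G_j+O(\eps)\big),
\end{equation}
where $G_j$ may be evaluated at either end of the current block.

Fix a channel $j$ and a value $v$. Let $Z_t$ be the number of agents with $W_j=v$ at time $t$, and let $D_t$ be the number of these that update in block $t$. Let $B_t$ be the number of updates in block $t$ in which the copy rule writes $W_j=v$. Let $A^v_t$ be the number of $v$-alarms in block $t$, and $A_t=A^0_t+A^1_t$. Then $Z_{t+1}\ge Z_t-D_t$, and
\begin{equation}\label{eq:balance}
-A_t^{1-v}\le Z_{t+1}-(Z_t-D_t+B_t)\le A^v_t .
\end{equation}
An agent updates at most once per block. So throughout blocks $t-1$ and $t$, the number of agents with $W_j=v$ lies between
\begin{equation}\label{eq:range}
\underline Z_t=Z_{t-1}-D_{t-1}-D_t\qquad\text{and}\qquad \overline Z_t=Z_{t+1}+D_{t-1}+D_t .
\end{equation}
The compensator of $D_t$ is $\eps(Z_t-v)$, because the source never updates. By (E1), $D_t\le2\eps Z_t+\eps L$. As $Z_{t-1}\le Z_t+D_{t-1}$, we get
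\begin{equation}\label{eq:deaths}
D_{t-1}+D_t=O\big(\eps(Z_t+L)\big),\qquad \overline Z_t\le(1+O(\eps))Z_{t+1}+O(\eps L).
\end{equation}
By \eqref{eq:copy}, the compensator of $B_t$ is
\begin{equation}\label{eq:births}
\eps\big(1+\rho_t+O(\eps)\big)\widetilde Z_t,\qquad\text{where}\quad
\rho_t=\begin{cases}q_jG_j&\text{if }v=1,\\-p_jG_j&\text{if }v=0.\end{cases}
\end{equation}
Here the \emph{growth rate} $\rho_t$ is evaluated at time $t$, and $\widetilde Z_t\in[\underline Z_t,\overline Z_t]$ is an average of values taken by the count during blocks $t-1$ and $t$.

\begin{proposition}\label{prop:block}
For every channel and value,
\begin{align}
(1-2\eps)Z_t-\eps L\le Z_{t+1}&\le(1+4\eps)Z_t+O(\eps L+A^v_t),\label{eq:crude}\\
Z_{t+1}&=\big(1+\eps\rho_t+O(\eps^2)\big)Z_t+O(\eps L+A_{t-1}+A_t).\label{eq:fine}
\end{align}
\end{proposition}
\begin{proof}
The lower bound in \eqref{eq:crude} follows from the bound on $D_t$. By \eqref{eq:births} and (E1), $B_t\le3\eps\overline Z_t+\eps L$. With \eqref{eq:balance} and \eqref{eq:deaths}, this gives the upper bound. Both bounds hold from $t=1$ on. Applying them at $t-1$ and $t$ yields $\widetilde Z_t=Z_t+O(\eps(Z_t+L)+A_{t-1}+A_t)$. Now \eqref{eq:fine} follows from \eqref{eq:balance}, \eqref{eq:births} and (E1).
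\end{proof}

When the additive error in \eqref{eq:fine} is negligible for both values, $u_j$ therefore changes by $\eps G_j+O(\eps^2)$.

\begin{proposition}\label{prop:quiet}
(i) If at time $t+1$ at most $n^{1-\delta}$ agents hold $1-v$ on some channel, then block $t$ contains no $v$-alarm. (ii) If the configuration is split at time $t$, then block $t$ contains no alarm.
\end{proposition}
\begin{proof}
Part (i) follows from \eqref{eq:deaths} and (E2). For (ii), at time $t$ one channel has at most $n^{1-\delta}$ zeros and another has at most $n^{1-\delta}$ ones. Consider the first round of block $t$ that contains an alarm. The proof of \eqref{eq:crude}, applied to the earlier rounds of the block, shows that both counts have stayed below $3n^{1-\delta}$ since time $t-1$. So (E2) excludes both kinds of alarm in that round.
\end{proof}

\section{Two Intermediate Results}

\subsection{Channels under a Steady Pull}

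The first result describes a value whose growth rate has a constant sign. It remains valid for very small counts.

\begin{lemma}\label{lem:sums}
Let $\gamma\in[\eta/4,1]$ and $\Theta=\lceil10L/(\eps\gamma)\rceil$, and consider the blocks $a\le t<b$.
\begin{itemize}
\item[(i)] If $v=0$, $\rho_t\le-\gamma$ in these blocks, and they contain at most $A$ $0$-alarms, then $\sum_{a+\Theta\le t<b}Z_t=O\big(\frac{L+A}{\eps\gamma}\big)$.
\item[(ii)] If $\rho_t\ge\gamma$ in these blocks and they contain no $(1-v)$-alarm, then $\sum_{a\le t<b-\Theta}Z_t=O\big(\frac{L}{\eps\gamma}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $a\le a'<b'\le b$, let $S=S(a',b')=\sum_{a'\le t<b'}Z_t\le n^2$. Over these blocks, (E1), \eqref{eq:range} and \eqref{eq:deaths} give
\[
\sum D_t=\eps(1+O(\eps))\sum(Z_t-v)+O(\eps L),\qquad
\sum\underline Z_t,\ \sum\overline Z_t\ \text{bound}\ \sum\widetilde Z_t=(1+O(\eps))S+O(Z_{b'}+L).
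\]

(i) Summing \eqref{eq:balance} and using \eqref{eq:births}, we obtain
\[
Z_{b'}\le Z_{a'}-\eps(\gamma-O(\eps))S+O(\eps)(Z_{b'}+L)+A.
\]
Hence $\frac{\eps\gamma}2S(a',b)\le Z_{a'}+L+A$, that is, $S(a'+1,b)\le(1-\frac{\eps\gamma}2)S(a',b)+L+A$. Iterating $\Theta$ times proves (i).

(ii) In the same way, $Z_{b'}\ge\frac{\eps\gamma}2S(a,b')-L$. Thus, once $S(a,b')\ge4L/(\eps\gamma)$, we have $S(a,b'+1)\ge(1+\frac{\eps\gamma}4)S(a,b')$. If this held at $b'=b-\Theta$, we would get $S(a,b)>n^2$, which is impossible.
\end{proof}

The proof of (ii) uses the births only through two facts: $Z_{t+1}\ge Z_t-D_t+B_t$, and the compensator of $B_t$ is at least $\eps(1+\gamma-O(\eps))\underline Z_t$. We will also apply it to the number of agents with word $vvvv$.

\begin{corollary}\label{cor:pull}
There is an absolute constant $C_1$ with the following property. Let $\gamma\in[\eta/2,1]$ and $b-a\ge C_1L/(\eps\gamma)$, and suppose that there is no alarm between times $a$ and $b$. If $G_j\ge\gamma$ throughout, then channel $j$ is clean at time $b$. If $G_j\le-\gamma$ throughout, then at time $b$ channel $j$ is clean or $u_j\le-L/2$.
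\end{corollary}
\begin{proof}
Let $v=1$ in the first case and $v=0$ in the second. While at most half of the agents hold $v$, its growth rate is at least $\gamma/2$. A sequence of more than $2S+1$ non-negative integers with sum $S$ has two consecutive zeros. So by Lemma~\ref{lem:sums}(ii), within $O(L/(\eps\gamma))$ blocks, either $v$ gains the majority or its count vanishes at two consecutive times. The latter means that $v=0$ and that the channel is clean, which it then remains.

Once $v$ has the majority, \eqref{eq:fine} shows that the count of $1-v$ satisfies $Z_{t+1}\le(1-\eps\gamma/4)Z_t+O(\eps L)$. It thus stays below $n/2$, and is $O(L/\gamma)$ after $O(L/(\eps\gamma))$ blocks. If $1-v=0$, Lemma~\ref{lem:sums}(i) shows that the channel becomes clean within $O(L/(\eps\gamma))$ blocks.
\end{proof}

\subsection{A Potential Function}

The second result measures the growth of the oscillation. Let $h(x)=2\log\cosh(x/2)$. This function is convex, with $h'(x)=\tanh(x/2)$ and $|x|-2\le h(x)\le|x|$. Put $\sigma_j=u_j+u_{j+2}$ and
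\[
V(u)=\sum_{j\in\mathbb Z_4}h(u_j)-20\,\big(h(\sigma_0)+h(\sigma_1)\big).
\]
So $V$ is large when some channels are nearly unanimous and opposite channels mirror each other.

\begin{lemma}\label{lem:algebra}
Let $u\in\mathbb R^4$, $s_j=\tanh(u_j/2)$ and $p_j=(1+s_j)/2$. Then $\nabla V\cdot G\ge\eta\|s\|^2$, unless $p$ is within distance $1/100$ of $0000$ or $1111$. In all cases $\nabla V\cdot G\ge-1/10$.
\end{lemma}
\begin{proof}
Let $m_j=1-s_{j-1}s_{j+1}\ge0$, $e_j=s_j+s_{j+2}$ and $\theta_j=\tanh(\sigma_j/2)=e_j/(1+s_js_{j+2})$. These quantities depend only on the parity of $j$. Moreover $\theta_j$ has the sign of $e_j$, and $|e_j|/2\le|\theta_j|=O(\|s\|)$. We have
\[
\partial_jV=s_j-20\theta_j,\qquad G_j=\eta s_{j-1}+\tfrac{1-\eta}4\,(s_{j-1}-s_{j+1}-m_js_{j+2}).
\]
The terms $s_{j-1}-s_{j+1}$ cancel in $\nabla V\cdot G$, which leaves $\nabla V\cdot G=\frac{1-\eta}4Q_0+\eta Q_1$ with
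\[
Q_0=\sum_{j=0,1}m_j(20\theta_je_j-2s_js_{j+2})\ \ge\ \sum_{j\in\mathbb Z_4}m_js_j^2=:Q,
\qquad Q_1=e_0e_1-20(\theta_0e_1+\theta_1e_0)=O(\|s\|^2).
\]
As $Q\ge0$ and $\eta$ is small, the last assertion follows.

Consider $Q$ on $[-1,1]^4$. If $Q=0$ and $s_j\ne0$, then $s_{j-1}=s_{j+1}=\pm1$, and hence $s_j=s_{j+2}=\pm1$. So $Q$ vanishes only at $s=0$ and at the four corners $p\in\{0000,1111,0101,1010\}$. Near $s=0$ we have $Q\ge\|s\|^2/2$. By compactness, $Q=\Omega(\|s\|^2)$ at distance at least $1/100$ from the four corners. This proves the lemma there, for small~$\eta$. Within distance $1/100$ of $0101$ or $1010$ we have $e_0e_1\le-1$, so $Q_1\ge19|e_0e_1|\ge1$.
\end{proof}

Near consensus, the alarms make up for the missing drift. The next lemma also shows that they do no significant harm elsewhere, wherever the pointers are.

\begin{lemma}\label{lem:bulk}
If $\|u(t)\|\le L/5$ for all $a\le t\le b$, then
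\[
V(u(b))-V(u(a))\ \ge\ \eps\sum_{a<t\le b}\Big(\eta\|s(t)\|^2-O(\kappa+\eps)\Big)-O(\eps)\big(1+\|u(a)\|\big).
\]
\end{lemma}
\begin{proof}
Fix a block $t\in[a,b)$, and use primes for values at time $t+1$. Let $\Delta(t)=u(t+1)-u(t)$ and
\[
\Gamma=\Gamma_t=\min\big(1,\ \eps+\|\Delta(t-1)\|+\|\Delta(t)\|\big).
\]
All counts at times $t$ and $t+1$ are at least $n^{4/5}/2$, so additive errors $O(L)$ are negligible. By \eqref{eq:range} and \eqref{eq:deaths}, throughout blocks $t-1$ and $t$ every count lies between $1-O(\Gamma)$ and $1+O(\eps)$ times its value at time $t+1$. In particular, $p_j$ and the means of the samples on channel $j$ all equal $p'_j+O(\Gamma p'_jq'_j)$.

Let $\alpha^v_j$ be the probability that, in an update, a $v$-alarm overwrites the value $W_j=1-v$ written by the copy rule. We average this probability over the agents and divide it by $p'_jq'_j$. Applying \eqref{eq:copy} and (E1) to the value that is in the minority at time $t+1$ gives
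\begin{equation}\label{eq:chi}
\chi_j:=\frac{p'_j-p_j}{p'_jq'_j}=\eps\Big(G_j(p')+O(\Gamma)+(1+O(\eps))\alpha^1_j-(1+O(\eps))\alpha^0_j\Big).
\end{equation}

\begin{claim}\label{claim:alarm}
If $\sigma'_j\le1$ then $\alpha^0_j=O(\kappa)$. If $\sigma'_j\ge-1$ then $\alpha^1_j=O(\kappa)$.
\end{claim}
\begin{proof}
By symmetry we treat the first statement. Let $x=p'_jp'_{j+2}\le e\,q'_jq'_{j+2}$. Then $x\le\min(p'_j,e\,q'_j)\le6p'_jq'_j$. By Cauchy--Schwarz, $\sqrt x+\sqrt{q'_jq'_{j+2}}\le1$, so $x\le(1+e^{-1/2})^{-2}<0.39$. Match the test samples of channels $j$ and $j+2$ into $k$ pairs. Each pair equals $(1,1)$ with probability at most $\bar x=(1+O(\eps))x\le0.4$, and a $0$-alarm requires at least $k/2$ such pairs. By Chernoff's bound this has probability at most $(4\bar x(1-\bar x))^{k/2}=O(\kappa x)$.
\end{proof}

The increment $\Delta_j=\log(1+p'_j\chi_j)-\log(1-q'_j\chi_j)$ is increasing in $\chi_j$, and equals $\chi_j+O(\chi_j^2)$ for small $\chi_j$. So \eqref{eq:chi} and Claim~\ref{claim:alarm} allow us to write
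\[
\Delta_j=\eps G_j(p')+O\big(\eps(\Gamma+\kappa)\big)-\sign(\sigma'_j)R_j,
\]
where $R_j=0$ if $|\sigma'_j|\le1$, $R_j\ge\frac\eps2\min(1,\alpha^0_j)$ if $\sigma'_j>1$, and $R_j\ge\frac\eps2\min(1,\alpha^1_j)$ if $\sigma'_j<-1$.

We expand $V$ at the endpoint $u'$. Each concave term $-20h(\sigma_j)$ gains at least its linear approximation. Each term $h(u_j)$ falls short of it by at most $\min(\Delta_j^2,2|\Delta_j|)\le O(\eps^2)+4R_j$. When $R_j>0$, we have $-\sign(\sigma'_j)\,\partial_jV(u')\ge20\tanh(1/2)-1\ge8$. Therefore
\begin{equation}\label{eq:step}
V(u')-V(u)\ge\eps\,\nabla V(u')\cdot G(p')+4\sum_jR_j-O\big(\eps(\Gamma+\kappa)\big).
\end{equation}

Suppose that $p'$ is within $1/100$ of $1111$, and let $j$ minimize $q'_j$. Whatever an agent's pointer $\pi_0$ is, its first test sample on channel $\pi_0$ is $0$ with probability at least $(1-O(\Gamma))q'_j$. Independently, by Markov's inequality, with probability at least $1/2$ we have $y_j=y'_j=1$ and fewer than $k/2$ other test samples equal to~$0$. Hence $\alpha^0_j\ge1/2-O(\Gamma)$, and $4R_j\ge\eps(1-O(\Gamma))$. The same holds near $0000$. With Lemma~\ref{lem:algebra}, in all cases \eqref{eq:step} gives
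\[
V(u')-V(u)\ge\eps\big(\eta\|s'\|^2-O(\Gamma_t+\kappa)\big).
\]

It remains to sum the $\Gamma_t$. Suppose that $\Delta_j>0$ and $u'_j\ge0$. Then $p_j\ge1/2-O(\eps)$ and $q'_j\ge(1-3\eps)q_j$, so $\Delta_j=O(\eps)$. The symmetric statement also holds, and in the remaining cases $|\Delta_j|=|u_j|-|u'_j|$. So $|\Delta_j|\le|u_j|-|u'_j|+O(\eps)$ always. This telescopes to $\sum_t\Gamma_t=O(1+\|u(a)\|+\eps(b-a))$, which proves Lemma~\ref{lem:bulk}.
\end{proof}

\section{The Main Proof}\label{sec:main}

\subsection{Shallow Configurations}

We first show that the protocol converges from any shallow configuration.

\begin{lemma}\label{lem:grow}
If the configuration is shallow at time $a$, then at some time $b=a+O_*(L)$ there is an opposed pair and $\|u\|\le L/5$.
\end{lemma}
\begin{proof}
Let $b$ be the first time after $a$ with $\|u\|\ge L/10$. By \eqref{eq:crude}, $\|u(b)\|\le L/10+1$, so Lemma~\ref{lem:bulk} applies up to time $b$. Let $r_1=c\sqrt{\eta r^3}$ for a small absolute constant $c$, and call $\{\|s\|<r_1\}$ the \emph{center}. By our choice of $k$ and $\eps$, outside the center each term of the sum in Lemma~\ref{lem:bulk} is at least $\eta\|s\|^2/2$. Since $|V|=O(L)$, every interval spent outside the center before time $b$ has length $O_*(L)$.

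If the process visits the center, then by (E3) it has $\|s\|>r$ within $O_*(L)$ blocks. After that it cannot come back before time $b$. Indeed, $s$ moves by $O(\eps)$ per block, so an excursion from the center to $\{\|s\|>r\}$ and back contains $\Omega(r/\eps)$ times with $\|s\|\ge r/2$. By Lemma~\ref{lem:bulk}, it would increase $V$ by $\Omega(\eta r^3)-O(\eps)$, whereas $|V|=O(r_1^2)$ at both of its ends. Hence $b-a=O_*(L)$.

Now apply Lemma~\ref{lem:bulk} from the last visit to the center, or from time $a$ if there is none. As $V(u(a))\ge-0.08L$, we get $V(u(b))\ge-L/10$. On the other hand, $V\le4\|u\|-20(|\sigma_0|+|\sigma_1|)+80$. So $|\sigma_0|,|\sigma_1|\le L/30$ at time $b$. A channel with $|u_j|\ge L/10$ therefore belongs to an opposed pair.
\end{proof}

An opposed pair lasts long enough to drive the other two channels to their extremes.

\begin{lemma}\label{lem:pair}
Suppose that $(j,j+2)$ is an opposed pair at time $a$. Then there is a time $b=a+O_*(L)$ such that no alarm occurs between $a$ and $b$, and at time $b$ one of the following holds.
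\begin{itemize}
\item[(A)] Channel $j+3$ is clean.
\item[(B)] Channel $j+1$ is clean, $u_{j+3}\le-L/2$, and every non-source agent has $\pi_0\in\{j,j+1\}$.
\end{itemize}
If $u_{j+3}(a)\le L/5$, then (B) holds.
\end{lemma}
\begin{proof}
Take $j=0$, and stop as soon as channel $3$ is clean. Call the zeros on channel $0$ and the ones on channel $2$ the \emph{exceptions}. As long as each kind numbers at most $n^{39/40}/2$, the configuration is split, so there is no alarm. Moreover, up to $o(1)$,
\begin{align*}
G_1&=\eta+(1-\eta)q_3, & G_0&=\eta s_3+(1-\eta)p_3q_1,\\
G_3&=-\eta-(1-\eta)p_1, & G_2&=\eta s_1-(1-\eta)p_3q_1 .
\end{align*}
We describe the evolution while this bound holds, and check that it cannot fail before time $b$.

\emph{First phase: $p_1\le1/2\le p_3$.} This phase may be empty. Since $G_1\ge\eta/2$, it lasts $O_*(L)$ blocks by Corollary~\ref{cor:pull}. The exceptions have growth rate at most $-1/5$, so by Proposition~\ref{prop:block} they remain $O(n^{19/20})$.

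\emph{Second phase: $p_1>1/2$ or $p_3<1/2$.} By \eqref{eq:fine}, each of these two conditions persists once it holds. If $p_1>1/2$, then $G_3\le-1/3$. So by Corollary~\ref{cor:pull}, from $O(L/\eps)$ blocks later on, $u_3\le-L/2$ and in particular $p_3<1/2$. If $p_3<1/2$, then $G_1\ge1/3$. So $O(L/\eps)$ blocks later, channel $1$ is clean and in particular $p_1>1/2$. Thus after $O(L/\eps)$ blocks, channel $1$ is clean and $u_3\le-L/2$.

Wait three more blocks. By (E2), a pointer $\pi_0$ on channel $2$ or $3$ advances at the end of each window, while a pointer on the clean channel $1$ does not move. So (B) holds.

During the second phase the exceptions have growth rate at most $2\eta$. By \eqref{eq:fine} they remain below $n^{19/20+O(\eta)}$. The constant in the exponent is absolute, so this is less than $n^{39/40}/2$ for small $\eta$, as required.

Finally, $G_3\le-\eta/2$ throughout. If $u_3(a)\le L/5$, Proposition~\ref{prop:block} shows that the number of zeros on channel $3$ remains $\Omega(n^{4/5})$, so we never stop because of (A).
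\end{proof}

\begin{proposition}\label{prop:shallow}
If the configuration is shallow at some time, then all four channels are clean within $O_*(L)$ blocks.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:grow} and~\ref{lem:pair}, after rotating the indices, we reach a time at which channel $1$ is clean, $u_3\le-L/2$, and all pointers $\pi_0$ lie in $\{0,1\}$. Now $(1,3)$ is an opposed pair, and we apply Lemma~\ref{lem:pair} again. There is no alarm meanwhile, so channel $1$ stays clean and the pointers stay in $\{0,1\}$. In case (A), channel $0$ is clean as well. In case (B), all pointers equal $1$.

Either way, every pointer $\pi_0$ is on a clean channel. Such a pointer does not move and cannot cause a $0$-alarm. By induction on the rounds, no $0$-alarm ever occurs again. No $1$-alarm occurs either, since a clean channel supplies $k$ test samples equal to $1$. The successor $j$ of a clean channel has $G_j\ge\eta$, so three applications of Corollary~\ref{cor:pull} make all channels clean.
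\end{proof}

\subsection{General Case}

Two more lemmas reduce an arbitrary configuration to a shallow one.

\begin{lemma}\label{lem:split}
The configuration cannot remain split for more than $O_*(L)$ consecutive blocks.
\end{lemma}
\begin{proof}
While it is split there is no alarm. If a channel becomes clean, Corollary~\ref{cor:pull} makes the others clean within $O_*(L)$ blocks, and the configuration is no longer split. If an opposed pair appears, Lemma~\ref{lem:pair} gives a clean channel within $O_*(L)$ blocks. So it suffices to bound the length $T$ of an interval in which the configuration is split, with no clean channel and no opposed pair. We discard its first block, so that \eqref{eq:fine} applies without alarms.

Call channel $j$ \emph{extreme} at time $t$ if $|u_j(t)|\ge L/2$. If it is not extreme, $u_j$ changes by $\eps G_j+O(\eps^2)$ in block $t$. If it is, then by \eqref{eq:crude} $u_j(t+1)$ has the same sign and $|u_j(t+1)|\ge L/2-1$. As there is no opposed pair, $\sigma_j$ has that sign too and $|\sigma_j|\ge0.4L$, on the whole segment from $u(t)$ to $u(t+1)$. On this segment $h'(u_j)$ and $h'(\sigma_j)$ both equal $\sign(u_j)+O(n^{-0.4})$, so $\partial_jV=-19\sign(u_j)+O(n^{-0.4})$. It follows that
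\begin{equation}\label{eq:extreme}
V(u(t+1))-V(u(t))=\eps\,\nabla V\cdot G+O(\eps^2)+19\sum_{j\text{ extreme}}\left(\log\frac{\max(Z_{t+1},1)}{\max(Z_t,1)}-\eps\rho_t\right),
\end{equation}
where $Z$ and $\rho$ refer to the minority value on channel $j$.

These counts may be too small to be concentrated in a single block. However, they do not lag behind their growth rates in the long run. The following claim is proved in Appendix~\ref{sec:missing}.

\begin{claim}\label{claim:wall}
Fix a channel and a value $v$. Let $J$ be the set of blocks of the interval at whose start the channel is extreme with minority value $v$. Then
\[
\sum_{t\in J}\left(\log\frac{\max(Z_{t+1},1)}{\max(Z_t,1)}-\eps\rho_t\right)\ge-O(\eps\eta^2T)-O_*(L).
\]
\end{claim}

In a split configuration $\nabla V\cdot G\ge\eta/2$, by Lemma~\ref{lem:algebra}. Summing \eqref{eq:extreme}, we see that $V$ increases by at least $\eps\eta T/4-O_*(L)$. Since $|V|=O(L)$, we conclude that $T=O_*(L)$.
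\end{proof}

\begin{lemma}\label{lem:onesided}
If the configuration is not split at time $a$, then within $O_*(L)$ blocks it is shallow or all channels are clean.
\end{lemma}
\begin{proof}
Let $\beta=1/1000$. Let $v=0$ if $\min_ju_j(a)>-\delta L$, and $v=1$ otherwise, in which case $\max_ju_j(a)<\delta L$. We assume that the configuration is never shallow during the period considered.

\emph{Step 1: the value $v$ becomes rare on every channel.} We write this step for $v=0$. The source plays no role in it, and the other case is symmetric.

By \eqref{eq:crude}, during the first $T_1=\lfloor\beta L/(100\eps)\rfloor$ blocks,
\begin{equation}\label{eq:floor}
u_j(t)\ge-\delta L-4\eps(t-a)-1\ge-\beta L/10\qquad\text{for all }j.
\end{equation}
As the configuration is not shallow, $\min_jq_j\le n^{-\beta}$ at each of these times. A $0$-alarm leaves a word $0000$ at the end of its block, so $A^0_t\le n^{1-\beta}$. Say that $q_0(a)\le n^{-\beta}$. By \eqref{eq:crude}, $q_0\le n^{-\beta/2}$ during the $T_1$ blocks. By Proposition~\ref{prop:quiet}(i), they contain no $1$-alarm.

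Hence, from time $a+1$ on, the additive error in \eqref{eq:fine} is $O(n^{1-\beta})$. Suppose that $u_{j-1}\ge\delta L$, so that $G_j\ge\eta-o(1)$. If $u_j\le\beta L/2$, it increases by at least $\eps\eta/2$ in the next block. Otherwise it is still at least $\beta L/2-1$ after that block. Apply this to $j=1,2,3$ in turn, with starting values bounded by \eqref{eq:floor}. Channel $j$ reaches $\delta L$ within $O(\delta L/(\eps\eta^j))$ blocks, and stays above it. For $\delta$ small enough this is less than $T_1$.

So we reach a time at which $u_j\ge\delta L$ for all $j$. This persists for as long as the configuration is not shallow. Indeed, one block later all $u_j$ are positive, so again $\min_jq_j\le n^{-\beta}$, $A^0_t\le n^{1-\beta}$ and $A^1_t=0$, and the preceding argument applies to all four channels.

\emph{Step 2: alarms die out.} From now on, $v$ has frequency $o(1)$ and growth rate at most $-\eta/2$ on every channel. Let $Z_t$ be the number of agents with word $vvvv$, and define $D_t$ and $\underline Z_t$ accordingly. These agents display $v$ in every round. So, whatever its pointer is, an updating agent raises a $v$-alarm with probability at least $(1-o(1))k\underline Z_t/n$: it suffices that exactly one test sample equals $v$ and that it lies on channel $\pi_v$. Thus $Z_{t+1}\ge Z_t-D_t+A^v_t$, and the compensator of $A^v_t$ is at least $2\eps\underline Z_t$.

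By the proof of Lemma~\ref{lem:sums}(ii) with $\gamma=1$, we have $\sum_tZ_t=O(L/\eps)$ over the rest of the period, apart from its last $O(L/\eps)$ blocks. If $v=1$, then $Z_t\ge1$ because of the source, so the period has length $O_*(L)$.

If $v=0$, then $A^0_t\le Z_{t+1}$ shows that there are only $O(L/\eps)$ $0$-alarms, again apart from the last $O(L/\eps)$ blocks. Apply Lemma~\ref{lem:sums}(i) to each channel. After $O_*(L)$ further blocks, the number of zeros, summed over all channels and remaining times, is $O_*(L)$. So if the period is long enough, all four channels are clean within $O_*(L)$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (E1)--(E3). By Lemma~\ref{lem:split}, the configuration is not split at some time between $2$ and $O_*(L)$. By Lemma~\ref{lem:onesided} and Proposition~\ref{prop:shallow}, all channels are clean $O_*(L)$ blocks later. At that point all words are $1111$ and all stored samples are $1$, so with certainty every agent displays $1$ forever.

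Hence there are constants $c,C'>0$ such that, for large $n$ and from any configuration, this situation is reached within $C'\log n$ rounds with probability at least $1-n^{-c}$. For each of the finitely many smaller $n$, it is reached with positive probability, since all agents may sample only the source and update for two blocks. So after adjusting $c$ and $C'$, the bound holds for all $n\ge2$. Applying it $\lceil\gamma/c\rceil$ times in succession proves the theorem.
\end{proof}

\section{Discussion and Future Works}

In the parallel setting, passive communication, arbitrary initial states, constant memory and ignorance of $n$ together cost only a constant factor over ordinary rumor spreading. The almost-linear lower bound of~\cite{DV} therefore does not survive the addition of constant memory. For protocols independent of $n$, the exponential gap between parallel and sequential activation, found in~\cite{minority} for memory-less agents, does survive.

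Several questions remain open. We do not know the smallest number of states for which Theorem~\ref{thm:main} holds, nor whether the exponent $1/2$ in Theorem~\ref{thm:sequential} is the right one. Our protocol also relies on exact ticks and noiseless observations. Constant observation noise is known to make spreading slow when the sample size is constant~\cite{BFKN}. It would be interesting to determine how often agents may miss a tick before logarithmic time is lost.

\begin{thebibliography}{99}
\bibitem{BGS} P. Bastide, G. Giakkoupis, H. Saribekyan. Self-stabilizing clock synchronization with 1-bit messages. SODA 2021.
\bibitem{role} L. Becchetti, A. Clementi, A. Korman, F. Pasquale, L. Trevisan, R. Vacus. On the role of memory in robust opinion dynamics. IJCAI 2023.
\bibitem{minority} L. Becchetti, A. Clementi, F. Pasquale, L. Trevisan, R. Vacus, I. Ziccardi. The minority dynamics and the power of synchronicity. SODA 2024.
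\bibitem{BGGR} P. Berenbrink, D. R. Giriyan, T. G\"otte, A. W. Richa. Fast minority dynamics with near-logarithmic size samples. arXiv:2612.41573.
\bibitem{BFKN} L. Boczkowski, O. Feinerman, A. Korman, E. Natale. Limits for rumor spreading in stochastic populations. ITCS 2018.
\bibitem{BKN} L. Boczkowski, A. Korman, E. Natale. Minimizing message size in stochastic communication patterns: fast self-stabilizing protocols with 3 bits. SODA 2017.
\bibitem{DV} N. D'Archivio, R. Vacus. On the limits of information spread by memory-less agents. DISC 2024. arXiv:2402.11553.
\bibitem{Doerr} B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, C. Scheideler. Stabilizing consensus with the power of two choices. SPAA 2011.
\bibitem{DK} B. Dudek, A. Kosowski. Universal protocols for information dissemination using emergent signals. STOC 2018.
\bibitem{GLSZ} G. Giakkoupis, D. Los, T. Sauerwald, I. Ziccardi. Minority dynamics with small samples. arXiv:2612.07442.
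\bibitem{HS} J. Hofbauer, K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{KV} A. Korman, R. Vacus. Early adapting to trends: self-stabilizing information spread using passive communication. PODC 2022.
\end{thebibliography}

\appendix

\section{Probabilistic Tools}\label{sec:tools}

\begin{lemma}\label{lem:concentration}
Let $N$ be a finite sum of adapted $[0,1]$-valued random variables, and let $\mu$ be its compensator. Then $\Pr\big(|N-\mu|>\eps(\mu+L)\big)\le2n^{-\eps^2}$.
\end{lemma}
\begin{proof}
For $\xi\in[0,1]$ and $|\lambda|\le1$ we have $\E e^{\lambda\xi}\le\exp((\lambda+\lambda^2)\E\xi)$. Applying this conditionally to each term gives $\E\exp(\lambda(N-\mu)-\lambda^2\mu)\le1$. Take $\lambda=\pm\eps$ and use Markov's inequality.
\end{proof}

\section{Lower Bound for the Sequential Setting}\label{sec:sequential}

\begin{proof}[Proof of Theorem~\ref{thm:sequential}]
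Here constants may depend on the protocol and on $\nu$, which we take less than $1/2$. We activate each non-source agent at the points of a Poisson process of rate $1$. Let $T=n^{1/2-\nu}$. W.h.p.\ there are at least $nT/2$ activations by time $T$. As $\nu$ is arbitrary, it suffices to show that w.h.p.\ convergence has not occurred by time $T$.

Call a state \emph{silent} if all states reachable from it under $P_0$, itself included, have opinion $0$. For the $P_0$-chain started at $x$, let $f_0(x)$ be the expected number of visits to transient states with opinion $1$, and let $f_1(x)$ be the probability of never reaching a silent state. Put $f=f_0+Kf_1$, with $K>0$. Then $f$ vanishes exactly on the silent states. Moreover $P_0f-f\ge-o$, with equality on the set $\{f_1=0\}$, which is closed under $P_0$.

Let $g=\ell P_1f$. For a recurrent class $\mathcal C$ of silent states, let $R_{\mathcal C}$ be the mean of $g$ under its stationary distribution. Choose $K$ so large that $R_{\mathcal C}\ge1$ whenever $P_1f_1$ is not identically zero on $\mathcal C$.

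Let $X$ be the number of agents displaying $1$. Let $x_i$ be the states of the non-source agents, $\mu$ their empirical distribution, and $F=\sum_if(x_i)$. The number of non-silent agents is $\Theta(F)$. Expanding the sampling probabilities in $X/n$, the drift of $F$ is
\begin{equation}\label{eq:drift}
\sum_i(P_0f-f)(x_i)+X\mu(g)+O\big(X(X+F)/n\big).
\end{equation}

\paragraph*{Case 1: $R_{\mathcal C}<1$ for some $\mathcal C$.}
Let $z=1$, and draw the initial states independently from the stationary distribution of $\mathcal C$. By averaging, some fixed configuration does at least as well. Let $N$ be the number of agents that have seen a $1$. Stop at time $T$, or earlier if (a) some agent has seen two ones in total, (b) $N$ reaches $n^{1/2-\nu/2}$, or (c) $\mu(g)$ exceeds $(1+R_{\mathcal C})/2$.

Before we stop, all states lie in $\{f_1=0\}$ and $X+F=O(N+1)$. So \eqref{eq:drift} is at most $1-\Omega(X)$. As $F\ge0=F(0)$, optional stopping gives $\E\int X\,dt=O(T)$. The count $N$ increases at rate at most $\ell X$, so (b) has probability $O(n^{-\nu/2})$. Event (a) occurs at rate $O(X(N+1)/n)$, so it has probability $O(n^{-\nu})$.

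For (c), couple each agent with a copy that only ever sees zeros. After every activation the copies are independent and stationary, and their average of $g$ differs from $\mu(g)$ by $O(N/n)$. Hoeffding's inequality and a union bound over the activations exclude (c) w.h.p. So w.h.p.\ most agents still display $0$ at time $T$.

\paragraph*{Case 2: $R_{\mathcal C}\ge1$ for all $\mathcal C$.}
Then some state is not silent. Start all non-source agents in it, and let $z=0$ and $m=n^{1/2+\nu/2}$. We claim that $F(T)=\Omega(m)$ w.h.p. This is clear if no state is silent, so assume otherwise.

We use two w.h.p.\ bounds. By Azuma's inequality, the martingale part of $\mu$ varies by at most $m/n$ on each unit interval of $[0,T]$. While $F\le m$, it makes bounded jumps at rate $O(m)$. So by Doob's inequality, the martingale part that $F$ accumulates at such times stays below $\sqrt n$ in absolute value until time $T$.

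Suppose that $F(T)\le m$, and let $t_0$ be the last time at which $F$ dropped to $m$ or below. Then $F(t_0)\ge m-O(1)$. On $[t_0,T]$ we have $X=O(F)=O(m)$, so the drift of $\mu$ is $\mu(P_0-I)+O(m/n)$. Hence, for $0\le d\le t-t_0$,
\[
\mu_t=\mu_{t-d}\,e^{d(P_0-I)}+O\big((1+d)m/n\big).
\]
The silent states carry mass $1-O(m/n)$. On them, $e^{d(P_0-I)}g\ge1-O(e^{-cd})$ for some $c>0$, because every $R_{\mathcal C}$ is at least $1$. Take $d=\min(t-t_0,c^{-1}\log n)$. By \eqref{eq:drift}, the drift of $F$ is at least $-\phi(t)F$, where
\[
\phi(t)=O\big(e^{-c(t-t_0)}+m\log n/n\big).
\]
As $\int_{t_0}^T\phi=O(1)$, multiplying by $\exp(\int_{t_0}^t\phi)$ and integrating by parts gives $F(T)\ge\Omega(F(t_0))-O(\sqrt n)=\Omega(m)$.

So w.h.p.\ there are $\Omega(m)$ non-silent agents at time $T$. If they saw only zeros from then on, each would display $1$ at some point with probability $\Omega(1)$, independently. Thus w.h.p.\ somebody displays $1$ at time $T$ or later.
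\end{proof}

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Claim~\ref{claim:wall}]
Let $m_t=Z_t-v$ be the number of non-source agents holding $v$, and let $H(m)=\sum_{i=1}^m1/i$. The difference $H(m_t)-\log\max(Z_t,1)$ is bounded. At both ends of a maximal run of blocks in $J$ we have $Z_t=\Omega(\sqrt n)$, except possibly at the two ends of the whole interval. There the difference is Euler's constant plus $O(n^{-1/2})$. So at a total cost of $O(1)$ we may replace the logarithms by $H(m_{t+1})-H(m_t)$.

There is no alarm, so $m_{t+1}=m_t-D_t+B_t$. By concavity, $H(m_{t+1})-H(m_t)\ge\lambda^+_t-\lambda^-_t$, where
\[
\lambda^+_t=H(m_t+B_t)-H(m_t),\qquad\lambda^-_t=H(m_t)-H(m_t-D_t).
\]
These are sums to which (E1) applies: the $i$-th event counted by $B_t$ has weight $1/(m_t+i)$, and the $i$-th event counted by $D_t$ has weight $1/(m_t-i+1)$. Whether the channel is extreme with minority value $v$ is known at time $t$, so (E1) also applies to the sums restricted to $J$.

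The compensator of $\lambda^-_t$ is at most $\eps(\lambda^-_t+1)$. Indeed, the holders that update contribute $\eps\lambda_t^-$, and each of the $m_t-D_t$ others contributes at most $\eps/(m_t-D_t)$. Hence
\begin{equation}\label{eq:lambdaminus}
\sum_{t\in J}\lambda^-_t\le\eps|J|+O(\eps^2T+L),
\end{equation}
and likewise for the whole interval. By telescoping, $\sum_t\lambda^+_t\le\sum_t\lambda^-_t+O(L)$. So the quantities $\Lambda_t=\lambda^+_{t-1}+\lambda^-_{t-1}+\lambda^+_t+\lambda^-_t$ have sum $O(\eps T+L)$.

Let $\underline m=\min(m_{t-1}-D_{t-1},m_t-D_t)$, so that $\widetilde Z_t\ge\underline m+v$. Every weight in the compensator of $\lambda^+_t$ is at least $1/(m_t+B_t+1)$, and
\[
\frac{\underline m+v}{m_t+B_t+1}\ge1-\big(H(m_t+B_t)-H(\underline m)\big)-\frac{1-v}{m_t+1}\ge1-\Lambda_t-\frac{1-v}{m_t+1}.
\]
By \eqref{eq:births} and (E1), therefore,
\begin{equation}\label{eq:lambdaplus}
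\sum_{t\in J}\lambda^+_t\ge\eps\sum_{t\in J}(1+\rho_t)-O(\eps^2T+L)-2\eps\sum_t\frac{1-v}{m_t+1}.
\end{equation}
For $v=1$, the claim follows from \eqref{eq:lambdaminus} and \eqref{eq:lambdaplus}, as $\eps\le\eta^2$.

Let $v=0$ and $M=\eta^{-2}$. Call $t$ \emph{small} if the channel has at most $M$ zeros throughout block $t-1$. If $t$ is not small, then $m_{t-1}+B_{t-1}>M$, so $1/(m_t+1)\le\eta^2+\Lambda_t$.

If $t$ is small, consider the event that an alarm occurs in block $t$ or $t+1$, or that the channel is clean at time $t+2$. Given the past at time $t$, it has probability at least $\eps^M(1-2M/n)^{2n}$, which is bounded away from $0$. Indeed, it suffices that, until an alarm occurs, all current holders of $0$ update and the copy rule writes no $0$ on this channel. We include the indicators of these events in (E1), as two sequences for even and odd $t$. None of them occurs in our interval, apart from its last two blocks. Their compensator is thus $O(L)$, and only $O_*(L)$ blocks are small.

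Altogether $\sum_t1/(m_t+1)\le O(\eta^2T)+O_*(L)$, which proves the claim for $v=0$.
\end{proof}

\begin{lemma}\label{lem:center}
There is an absolute constant $r>0$ such that, from any time $t\ge2$ and given any past, $\|s\|>r$ within $O_*(L)$ blocks with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
This proof does not assume (E1)--(E3). We write $|\cdot|$ for the Euclidean norm. Divide the non-source agents into $w$ groups according to their counters, so that the members of a group end their windows in the same round. For a group $g$, let $s^g=\frac1n\sum_{i\in g}(2W^{(i)}-\mathbf 1)$, so that $s=\sum_gs^g+\mathbf 1/n$. Let $I_t=\sum_g|s^g(t)|$, and let $\omega_t$ be the largest value of $|s-s(t)|$ at the end of a round of block $t$.

\emph{Linearization.} Suppose that $\|s(t)\|\le r$, and write $s=s(t)$. Let $(\mathsf Ms)_j=(s_{j-1}-s_{j+1}-s_{j+2})/8$. The conditional mean of $2W-\mathbf 1$ after an update in block $t$ is
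\begin{equation}\label{eq:mean}
s+\mathsf Ms+O\big((r+\eta+\kappa)|s|+\omega_{t-1}+\omega_t\big).
\end{equation}
This is trivial if some sample has its mean outside $[0.4,0.6]$, so assume otherwise. For the copy rule, \eqref{eq:mean} is the first-order expansion of its output, which is a polynomial in the means of five samples. Alarms use different samples. When all means are $1/2$, a $v$-alarm has probability $O(\kappa)$, and this probability depends neither on $v$ nor on the pointers. Its derivative in each of the $4k$ means is $O(\kappa/k)$, by Hoeffding's inequality. So alarms contribute only to the error term.

Let $\xi^g$ be the deviation of $s^g(t+1)$ from its conditional mean just before the round in which $g$ ends its window. Given the past, it is a sum of independent centered vectors of norm $O(1/n)$, so $\E|\xi^g|^2=O(1/n)$. Put $\xi=1/n+\sum_g|\xi^g|$. From \eqref{eq:mean},
\begin{align*}
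\omega_t&\le2\eps I_t+O\big(\eps(|s|+\omega_{t-1})+\xi\big),\\
I_{t+1}&\le(1-\eps)I_t+O\big(\eps(|s|+\omega_{t-1}+\omega_t)+\xi\big),\\
s(t+1)&=s+\eps\mathsf Ms+\textstyle\sum_g\xi^g+O\big(\eps(r+\eta+\kappa)|s|+\eps(\omega_{t-1}+\omega_t)+1/n\big).
\end{align*}
Let $d=(s_0-s_2,\,s_1-s_3)$ and $e=(s_0+s_2,\,s_1+s_3)$. The map $\mathsf M$ sends $d$ to $(d_0-2d_1,\,d_1+2d_0)/8$ and $e$ to $-e/8$. So $s\mapsto s+\eps\mathsf Ms$ multiplies $|d|$ by at least $1+\eps/8$, and $|e|$ by $1-\eps/8$. Define
\[
x_t=\sqrt n\,\big(|d|-|e|-\sqrt\eps\,(4I_t+\omega_{t-1})\big),\qquad N_t=\sqrt n\,(I_t+\omega_{t-1}+1/n)\ge|x_t|/3 .
\]
Since $|d|+|e|\ge|s|$, and $r,\eta,\kappa,\eps$ are small, the three estimates combine to give
\begin{equation}\label{eq:x}
x_{t+1}\ge x_t+\eps^{3/2}N_t-\zeta_t\ge x_t+\lambda|x_t|-\zeta_t,
\end{equation}
where $\lambda=\eps^{3/2}/3$, and $\zeta_t=O(\sqrt n\,\xi)$ has conditional second moment $O_*(1)$.

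\emph{Effect of the noise.} For every constant $M$ there is $c_M>0$ such that, if $|x_t|\le M$, then $x_{t+1}\ge2M$ with conditional probability at least $c_M$. If $N_t$ exceeds a large constant $M'$, this follows from \eqref{eq:x} and Markov's inequality.

Otherwise, fix a large constant $R$, and let $g$ be a largest group. Consider the event that $\sqrt n\,\xi^g$ is within distance $1$ of $(R,0,-R,0)$, while $\sqrt n\,|\xi^{g'}|=O_*(1)$ for all other groups. Each of the latter conditions has conditional probability at least $1/2$. When those of the earlier groups hold, the samples of $g$ have means $1/2+o(1)$, so each of its at least $(n-1)/w$ members moves to each of the $16$ words with probability $\Omega(\eps)$. The covariance matrix of $\sqrt n\,\xi^g$ is then bounded above and below by positive constants. By the multivariate central limit theorem, the condition on $\xi^g$ has probability bounded away from $0$.

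On this event, the three estimates give $\sqrt n\,s(t+1)=(R,0,-R,0)+O(\eps R)+O_*(M')$ and $\sqrt n\,(I_{t+1}+\omega_t)=O(R)+O_*(M')$. So $x_{t+1}\ge R-O_*(M')\ge2M$ for large $R$.

\emph{Escape.} Let $\Phi(x)=M/\max(x,M)+\vartheta\max(-x,0)$, where we choose $M$ large and then $\vartheta\in(0,1)$ small. By \eqref{eq:x}, the conditional mean of $\Phi(x_{t+1})$ is at most
\begin{align*}
&\frac{M}{(1+\lambda/2)x_t}+O_*(1/x_t)\le(1-\lambda/4)\Phi(x_t)&&\text{if }x_t\ge M,\\
&1-c_M/2+\vartheta\,(M+O_*(1))\le(1-c_M/4)\Phi(x_t)&&\text{if }|x_t|<M,\\
&1+\vartheta\big((1-\lambda)|x_t|+O_*(1)\big)\le\Phi(x_t)-\vartheta\lambda|x_t|/2&&\text{if }x_t\le-M .
\end{align*}
The first line uses $\Pr(\zeta_t>\lambda x_t/2)=O_*(x_t^{-2})$ and $\E\max(\zeta_t-x_t,0)=O_*(1/x_t)$. So there is $c>0$, independent of $n$, such that $\Phi$ contracts in expectation by a factor $1-c$ whenever $\|s(t)\|\le r$. As $|x_t|=O(\sqrt n)$, the values of $\Phi$ lie between $\Omega(n^{-1/2})$ and $O(\sqrt n)$. Hence $\|s\|\le r$ holds for $T$ consecutive blocks with probability $O(n(1-c)^T)$, which proves the lemma.
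\end{proof}

\end{document}
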